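# LatticeMuon: Quantized Decentralized Muon at the Full-Precision Rate with One Bit per Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee of RADeMuon, a quantized decentralized Muon method, contains a noise and heterogeneity residual that does not vanish. We give a method, *LatticeMuon*, that has no such residual and sends one bit per matrix entry per round. With $n$ clients, $K$ gradient evaluations per round, $T$ rounds and mixing time $\chi$, its expected nuclear gradient norm is
$$\mathcal O\Big(\big(L\Delta_0r\sigma^2/(nKT)\big)^{1/4}+\big(L\Delta_0\chi\log n/T\big)^{1/2}\Big).$$
Here $r$ is the shorter side of the matrix, and the longer side must be at least logarithmic in the problem parameters. The network may be directed, time-varying and disconnected in every round. No bound on heterogeneity or on small singular values is assumed. Gradients and all stored states are quantized, and orthogonalization uses finitely many Newton–Schulz steps. The main tool is an averaging procedure with constant-rate, polynomial-time coding that contracts the operator and nuclear norms at the speed of exact gossip.

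## 1 Introduction

Muon moves a weight matrix along the orthogonalized momentum, computed by a few Newton–Schulz (NS) steps. On a network of small devices, both the optimizer states and the messages must be quantized, and the available precision changes during training.

RADeMuon (Anonymous, 2026) studies this setting. Its Theorem 1 has four limitations:

- The bound is at least $6\sqrt r(\sigma_1+\sigma_2)$ for every horizon, where $\sigma_1$ is the noise level and $\sigma_2$ bounds heterogeneity.
- It needs a positive descent margin, which forces $\beta/(1-\beta)<K/(2\sqrt r)$. For fixed $K$, the momentum $\beta$ in its rate corollary violates this once $T$ is large.
- At a fixed message width, the quantization terms in that corollary grow with $T$.
- Its NS factor depends on the smallest nonzero singular value along the trajectory.

The algorithm itself must change. As in the counterexample of Takezawa et al. (2025), take $f_1=(x+1)^2/2$, $f_2=(x-3)^2/2$, $X_0=0$, $K=1$, $\beta=0$ and exact averaging. The two NS directions cancel, so RADeMuon stays at a point where $|f'|=1$.

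**Table 1.** Guarantees for distributed Muon, and the Euclidean benchmark MC-DSGT. Dependence on $L,\Delta_0,r$ is suppressed.

| Method | Network | Messages | Gradient-norm bound |
|---|---|---|---|
| FedMuon | server | exact | $(\sigma^2/nKT)^{1/4}+(\sigma/T\sqrt K)^{1/3}+T^{-1/2}+\cdots$ |
| SUDA-Muon | fixed | exact | $(1+\sigma/\sqrt n)T^{-1/4}+\cdots$ |
| MC-DSGT | varying | exact | $\tilde{\mathcal O}\big((\sigma^2/nT)^{1/4}+(\chi/T)^{1/2}\big)$ |
| RADeMuon | varying | stored parameters | does not tend to zero |
| **LatticeMuon** | varying, intermittent | **1 bit per entry** | $(\sigma^2/nKT)^{1/4}+(\chi\log n/T)^{1/2}$ |

Keeping the message width constant raises three further difficulties. **(i) Changing neighbors.** Compressed gossip usually updates a copy held by the receiver, and a new neighbor has no copy. **(ii) Accumulated rounding.** Averaging takes many rounds, and adding up their errors costs a width logarithmic in $\chi$. **(iii) Nuclear geometry.** Rounding a low-rank matrix entrywise can produce an error that is small in Frobenius norm but $\sqrt r$ times larger in nuclear norm. This leads to the question: *can decentralized Muon keep the full-precision rate with a message width that does not grow with the accuracy, the rank or the network?*

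We show that it can. The contributions are:

- A zero-error, polynomial-time code that transmits an integer matrix with $\mathcal O(1)$ bits per entry to any receiver holding a matrix close to it in nuclear norm (Lemma 1).
- A quantized averaging procedure whose accumulated rounding noise stays at the scale of a single rounding, however slowly the network mixes (Lemma 2).
- A convergence theorem with none of the four limitations above (Theorem 1 and Corollary 1).

## 2 Related Work

DeMuon (He et al., 2025) and SUDA-Muon (Zhang et al., 2026) converge on fixed graphs with exact messages and exact polar factors. FedMuon (Takezawa et al., 2025) obtains our leading term with a server. EF21-Muon (Gruntkowska et al., 2026) and its sign variants (Smirnova & Kravatskiy, 2026) compress messages, also through a server. Tang et al. (2025) analyze low-precision Muon on one machine. Finite NS is studied by Kim & Oh (2026) and Takezawa et al. (2025), and degenerate spectra by Qian & Richtárik (2026). Lemma 3 is an elementary estimate of this kind.

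In Euclidean geometry, Huang & Yuan (2022) obtain near-optimal rates on time-varying graphs with exact messages. We follow their combination of gradient accumulation, tracking and repeated gossip. Compressed methods for fixed graphs include CHOCO (Koloskova et al., 2019) and CED-EF (Alghunaim & Yuan, 2026). The closest communication scheme is Moniqua (Lu & De Sa, 2020), whose receivers decode residues using their own models. It assumes bounded gradients. Its width grows with $\log\chi+\log\log n$, and it reaches one bit by damping the mixing matrix.

Several of our ingredients are borrowed:

- Average-preserving quantized gossip and shrinking grids come from Frasca et al. (2009) and Carli et al. (2009).
- Coding with side information for averaging appears in Yildiz & Scaglione (2008) and Davies et al. (2021).
- Syndrome coding goes back to Wyner (1974). Goukhshtein et al. (2020) apply it to the bit planes of random projections. Recovery through the nuclear norm follows Recht et al. (2010).
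- Quantizing gradient differences follows Mishchenko et al. (2019), and clipping increments follows Khirirat et al. (2023).

## 3 Method

### 3.1 Problem Setup

There are $n\ge2$ clients, and the objective is
$$f(X)=\frac1n\sum_{i=1}^nf_i(X),\qquad f_i(X)=\mathbb E_\xi F_i(X;\xi),\qquad X\in\mathbb R^{m\times d}.$$
After transposing, $r=m\le d$. All clients start at $X_0$. In round $t$, a client may evaluate up to $K$ stochastic gradients and broadcast one message. Client $i$ knows row $i$ of a mixing matrix $W^t$ and hears $j$ if $W^t_{ij}>0$.

A bar denotes the average over clients, and $J_n=\mathbf 1\mathbf 1^\top/n$. The symbols $C,C_0,C_1,C_2$ denote absolute constants.

### 3.2 Algorithm Design

Local states use the quantizer of RADeMuon.

**Definition 1 (Blockwise stochastic quantizer).** Let $b\ge2$ and $L_b=2^{b-1}-1$. Split $V$ into blocks of at most $s_0\le md$ entries. In a block whose largest absolute entry is $v$, $\mathcal Q(V;b)$ rounds each entry, independently and without bias, to an adjacent multiple of $v/L_b$.

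This quantizer never increases the largest absolute entry, and it changes each entry by at most $v/L_b$. Summing the entrywise variances gives
$$\mathbb E\|\mathcal Q(V;b)-V\|_F^2\le q(b)\|V\|_F^2,\qquad q(b)=s_0/(4L_b^2).\tag{1}$$
The widths $b^x_{i,t},b^g_{i,t},b^M_{i,t}$ may vary with the client and the round. As in RADeMuon, arithmetic inside an update is exact, and its result is quantized when stored.

The map $\mathrm{NS}(U)$ starts from $U/\|U\|_F$ and applies $V\mapsto p_\kappa(VV^\top)V$ a total of $J$ times, where $p_\kappa(x)=\sum_{a=0}^\kappa\binom{2a}a4^{-a}(1-x)^a$. We set $\mathrm{NS}(0)=0$ and
$$\omega_J=\min\{\sqrt r,\ 1+r(\kappa+1)^{-J/2}\}.$$

Each client stores a parameter $X_i$, a momentum $M_i$, the part $H_i$ of that momentum already released to the network, and a tracker $Y_i$. Writes to $X_i$ use width $b^x_{i,t}$. Writes to the other three use $b^M_{i,t}$.

**Algorithm 1: LatticeMuon.** Set $X_i=X_0$ and $M_i=H_i=Y_i=0$. For epochs $s=1,\dots,S$:

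1. Repeat $B_s$ times, doing $K$ repetitions per round:
$$g_i=\mathcal Q\big(\nabla F_i(X_i;\xi)-M_i;\,b^g_{i,t}\big),\qquad M_i\leftarrow\mathcal Q\big(M_i+(1-\beta)g_i\big).$$
2. Put $D_i=M_i-H_i$ and $U_i=\lambda_iD_i$, where $\lambda_i=\min\{1,R_s/\langle D_i,\mathrm{NS}(D_i)\rangle\}$ and $\lambda_i=1$ if $D_i=0$. Set $H_i\leftarrow\mathcal Q(H_i+U_i)$ and $Y_i\leftarrow\mathcal Q(Y_i+U_i)$.
3. Set $Y\leftarrow\mathrm{Mix}(Y;\|\cdot\|_*,3\omega_JR_s,\varepsilon)$.
4. Set $X_i\leftarrow\mathcal Q(X_i-\eta\,\mathrm{NS}(Y_i))$.
5. Set $X\leftarrow\mathrm{Mix}(X;\|\cdot\|_{\rm op},4\eta,\eta)$.

Let $X_i^s$ be the parameter at the start of epoch $s$.

For averaging, the columns are divided into $P$ panels of width $\lfloor d/P\rfloor$ or $\lceil d/P\rceil$. Quantizer blocks lie within panels. The procedure uses a confidence parameter $\Lambda\ge1$ and the code of Lemma 1.

**Algorithm 2: $\mathrm{Mix}(V;\|\cdot\|,R,\alpha)$.** Let $w=\lceil\log_2(3P\sqrt nR/\alpha)\rceil$. Process the panels one after another. For a panel with sides $m'\le d'$, use the code with $c=64\sqrt{1+\Lambda/d'}$, and put
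$$\gamma=8\sqrt{d'+\Lambda}\ \text{ for }\|\cdot\|_{\rm op},\qquad\gamma=8m'\sqrt{d'+\Lambda}\ \text{ for }\|\cdot\|_*.$$
Define $a_u=2^{-u}\sqrt nR$ and $\delta_u=a_u/\gamma$. For each window $u=0,\dots,w-1$, run $\chi$ rounds of the following on the panel:

1. Round $V_i/\delta_u$ to adjacent integers, entrywise, independently and without bias. Call the result $Z_i$ and broadcast $\mathrm{Enc}(Z_i)$.
2. For each neighbor $j$, compute $Z_{ij}=\mathrm{Dec}(\mathrm{Enc}(Z_j),Z_i)-Z_i$. Replace it by zero if some entry exceeds $8\gamma$ in absolute value.
3. Set $V_i\leftarrow\mathcal Q\big(V_i+\frac{\delta_u}2\sum_jW^t_{ij}Z_{ij}\big)$.

The grids are fixed in advance, so messages carry no scales. Clients keep no copies of their neighbors' states.

## 4 Convergence Analysis

The lemmas and the theorem are proved in Appendix A.

### 4.1 Assumptions and basic guarantees

**Assumption 1 (Smoothness and lower boundedness).** We have $f(X_0)-\inf f\le\Delta_0$ and $\|\nabla f_i(X)-\nabla f_i(X')\|_*\le L\|X-X'\|_{\rm op}$ for all $i,X,X'$.

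**Assumption 2 (Bounded stochastic variance).** Samples are independent, $\mathbb E\nabla F_i(X;\xi)=\nabla f_i(X)$, and $\mathbb E\|\nabla F_i(X;\xi)-\nabla f_i(X)\|_F^2\le\sigma^2$.

**Assumption 3 (Mixing over windows).** The matrices $W^t$ are nonnegative, doubly stochastic and independent of the algorithm's randomness. With $A^t=(I+W^t)/2$, some integer $\chi\ge1$ satisfies
$$\|A^{t+\chi-1}\cdots A^t-J_n\|_{\rm op}\le1/4\quad\text{for all }t.$$

RADeMuon assumes symmetry and $\|W^t-J_n\|_{\rm op}\le\sqrt\rho<1$ in every round. Then $\|A^t-J_n\|_{\rm op}\le e^{-(1-\sqrt\rho)/2}$, so Assumption 3 holds with $\chi=\lceil3/(1-\sqrt\rho)\rceil$. Assumption 3 also allows a client to be isolated in rounds when it cannot afford a message.

**Lemma 1 (Coding with side information).** *For all $m\le d$ and $c\ge2$ there are maps $\mathrm{Enc}$ and $\mathrm{Dec}$, with codewords of $\mathcal O(md\log c)$ bits, such that for all $Z,Z'\in\mathbb Z^{m\times d}$,*
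$$\|Z'-Z\|_*\le c\,m\sqrt d\quad\Longrightarrow\quad\mathrm{Dec}(\mathrm{Enc}(Z'),Z)=Z'.$$
*Both maps run in polynomial time, given polynomial-size tables that depend only on $m,d,c$.*

**Lemma 2 (Quantized averaging).** *A call to $\mathrm{Mix}$ with $R\ge\alpha$ takes $\tau=P\chi w$ rounds. Its messages have at most*
$$C_1\frac{md}P\log\Big(2+\frac{P\Lambda}d\Big)\tag{2}$$
*bits. Suppose that Assumption 3 holds, that $\max_i\|V_i-\bar V\|\le R$, and that each write has error at most $h\le\alpha/(12\tau)$ in $\|\cdot\|$. Then, with probability at least $1-2n\tau e^{-\Lambda}$, the output $V'$ satisfies*
$$\max_i\|V_i'-\bar V'\|\le\alpha,\qquad\|\bar V'-\bar V\|\le\tau h.\tag{3}$$

**Lemma 3 (Finite Newton–Schulz).** *For every $U$, $J\ge0$ and $\kappa\ge1$,*
$$\|\mathrm{NS}(U)\|_{\rm op}\le1,\qquad\|U\|_*/\omega_J\le\langle U,\mathrm{NS}(U)\rangle\le\|U\|_*.$$

### 4.2 Main convergence result

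**Theorem 1 (Convergence of LatticeMuon).** *Let Assumptions 1–3 hold. Fix $J\ge0$, $\kappa\ge1$, $1\le P\le d$ and $0<\varepsilon\le\sqrt{L\Delta_0}$. Let the gradient widths $b^g_{i,t}\ge2$ be arbitrary, and let*
$$q\ge\max_{i,t}q(b^g_{i,t}),\qquad G\ge\max\{\varepsilon,\ L\|X_0\|_{\rm op},\ \max_i\|\nabla f_i(X_0)\|_*\}.$$
*Choose*
$$\eta=\frac\varepsilon L,\quad S=\Big\lceil\frac{L\Delta_0}{\varepsilon^2}\Big\rceil,\quad B=\Big\lceil16(1+q)+\frac rn\Big(q+\frac{(1+q)\sigma^2}{\varepsilon^2}\Big)\Big\rceil,\quad\beta=1-\frac1B.$$
*Take $B_1=B\lceil1+2\log(G/\varepsilon)\rceil$ and $R_1=36n\varepsilon+2G$. For $s\ge2$ take $B_s=B$ and $R_s=36n\varepsilon$. Then Algorithm 1 uses a deterministic number of rounds*
$$T\le C\Big(\frac{L\Delta_0}{\varepsilon^2}+\log\frac G\varepsilon\Big)\Big(\frac{(1+q)r\sigma^2}{nK\varepsilon^2}+\frac{q(1+r/n)}K+P\chi\log(Pn\omega_J)\Big).\tag{4}$$
*Put $\Lambda=\lceil C_0\log(ndKTG/\varepsilon)\rceil$. Every message obeys the length bound (2). For any storage widths $b^x_{i,t},b^M_{i,t}\ge\Lambda$,*
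$$\frac1S\sum_{s=1}^S\mathbb E\max_i\|\nabla f(X_i^s)\|_*\le1000\,\omega_J\,\varepsilon.\tag{5}$$
*The same bound holds at the averages $\bar X^s$.*

**Remark 1.** The three sources of error enter as follows.

- **Network topology.** The mixing time appears linearly and does not multiply the $\varepsilon^{-4}$ term. Heterogeneity appears only through the logarithm of the initial gradients.
- **Newton–Schulz approximation.** Every depth converges. We have $\omega_J\le2$ once $(\kappa+1)^J\ge r^2$, whatever the spectra.
- **Quantization.** Even two-bit gradients are allowed, with $q=s_0/4$. Stored states need only logarithmic width.

**Corollary 1.** *Fix a budget of $b\in(0,1]$ bits per entry and put $P=\lceil2C_1/b\rceil$. Suppose $(\kappa+1)^J\ge r^2$ and $q\le\min\{1,nK/r\}$. Given a horizon $T$, apply Theorem 1 with*
$$\varepsilon=C\Big[\Big(\frac{L\Delta_0r\sigma^2}{nKT}\Big)^{1/4}+\Big(\frac{L\Delta_0\,\chi\log(n/b)}{bT}\Big)^{1/2}\Big].\tag{6}$$
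*If $\varepsilon^2(1+\log(G/\varepsilon))\le L\Delta_0$ and $d\ge P\Lambda$, then the algorithm stops within $T$ rounds, each message has at most $b\,md$ bits, and the left side of (5) is $\mathcal O(\varepsilon)$.*

*Proof.* The length (2) is at most $C_1md\log3/P\le b\,md$, and $\omega_J\le2$. The right side of (4) is
$$\mathcal O\Big(\frac{L\Delta_0}{\varepsilon^2}\Big[\frac{r\sigma^2}{nK\varepsilon^2}+\frac{\chi\log(n/b)}b\Big]\Big),$$
which is at most $T$ when the constant in (6) is large enough. ∎

**Remark 2 (Convergence rate).** The choice $b=1$ gives the rate in the abstract. When gradient widths are equal across clients, the condition on $q$ is weaker than RADeMuon's margin condition, which forces $q<1/(36r)$.

For $r=K=1$ and $\sqrt\rho\le1-1/n$, Huang & Yuan (2022) prove that zero-respecting gossip methods with exact messages have worst-case error
$$\mathbb E\|\nabla f\|_2^2=\Omega\Big(\sqrt{\frac{L\Delta_0\sigma^2}{nT}}+\frac{L\Delta_0}{(1-\sqrt\rho)T}\Big).$$
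The square of (6) at $b=1$ exceeds this benchmark only by a factor $\log n$ in the second term.

**Remark 3 (Storage).** The parameter width must grow like $\log(1/\varepsilon)$. Take $X_0=0$ and $f=\frac L{2r}\|X-X^\star\|_F^2$ with $\|X^\star\|_*\le\sqrt{2r\Delta_0/L}$. An $\varepsilon$-stationary point lies within nuclear distance $r\varepsilon/L$ of $X^\star$. By comparing volumes, a format containing such a point for every $X^\star$ needs at least $\frac12\log_2(2L\Delta_0/(r\varepsilon^2))$ bits per entry.

## 5 Conclusion

One bit per entry per round suffices for decentralized Muon to converge with linear speedup on intermittent networks, with arbitrary heterogeneity, quantized states and finite NS.

The result is theoretical, and we report no experiments. Compared with RADeMuon, the method stores two more matrices, holds the parameter fixed during local steps and needs bounds on the problem constants. Its decoder is polynomial-time but heavier than an NS step, and its code tables come from a probabilistic existence argument. We do not prove that the factors $\log(n/b)$ and $1/b$ are necessary.

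## A Proof of Theorem 1

### A.1 Preliminaries and technical lemmas

We condition on the sequence $(W^t)$ throughout. The code uses two published facts.

**Fact 1** (Foucart & Rauhut, 2013, §13.2). For $1\le v\le p/4$ there is a bipartite graph with $p$ left vertices of a common degree $\mu$ and $\mathcal O(v\log(p/v))$ right vertices, in which every nonempty left set $I$ with $|I|\le2v$ has more than $\frac34\mu|I|$ neighbors.

**Fact 2** (Vershynin, 2018, Theorem 9.1.1). Let $\mathsf G$ be a standard Gaussian matrix with $p$ rows and $\mathsf g$ a standard Gaussian vector. For every bounded set $\mathcal K$,
$$\mathbb E\sup_{x\in\mathcal K}\big|\|\mathsf Gx\|_2-\sqrt p\|x\|_2\big|\le C\,\mathbb E\sup_{x\in\mathcal K}|\langle\mathsf g,x\rangle|.$$

**Lemma S.1 (Euclidean code).** *For $c\ge2$, a vector $z\in\mathbb Z^p$ can be encoded in $\mathcal O(p\log c)$ bits so that it is recoverable in polynomial time from any $y\in\mathbb R^p$ with $\|z-y\|_2\le c\sqrt p$.*

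*Proof.* The syndrome of a binary vector is the list of its parities at the right vertices of the graph in Fact 1. We first recall why bit flipping recovers a vector of weight at most $v$ from its syndrome (Sipser & Spielman, 1996).

Start from the guess zero, and repeatedly flip any bit for which most checks are violated. If the set $I$ of wrong bits has $0<|I|\le2v$, then more than $\mu|I|/2$ checks meet $I$ exactly once. These checks are violated, so a flip is available. The number of violated checks starts at no more than $\mu v$ and strictly decreases. Hence $|I|$ never reaches $2v$, and the process ends with $I=\emptyset$.

Now put $v_\ell=\lfloor4c^2p/4^\ell\rfloor$ for $\ell\ge0$. For each $\ell$ with $v_\ell\ge1$, consider the digit vector $\lfloor z/2^\ell\rfloor\bmod2$. Send it in full if $v_\ell>p/4$, and otherwise send its syndrome for weight $v_\ell$. There are $\mathcal O(\log c)$ full levels. The other levels cost $\sum_\ell\mathcal O(\sqrt{pv_\ell})=\mathcal O(p)$ bits.

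Suppose the receiver knows $z\bmod2^\ell$, which is trivial for $\ell=0$. Let $\hat z$ be a vector in this residue class that is nearest to $y$ in every coordinate. If $\hat z_j\ne z_j$, then $|z_j-y_j|\ge2^{\ell-1}$. This happens for at most $v_\ell$ coordinates. So the $\ell$-th digit vectors of $z$ and $\hat z$ differ in at most $v_\ell$ places, and the difference of their syndromes identifies those places. The receiver therefore learns $z\bmod2^{\ell+1}$. At the first level with $v_\ell=0$, we have $\hat z=z$. ∎

**Proof of Lemma 1.** A standard Gaussian $m\times d$ matrix has expected operator norm at most $2\sqrt d$. Apply Fact 2 to the nuclear unit ball with $p_\ell=2^\ell d$, for $1\le\ell\le\ell^*=\lceil\log_2m\rceil$. This gives linear maps $\mathcal A_\ell$ into $\mathbb R^{p_\ell}$ such that
$$\big|\|\mathcal A_\ell E\|_2-\|E\|_F\big|\le C_22^{-\ell/2}\|E\|_*\quad\text{for all }E.\tag{S.1}$$
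Rounding their coefficients to inverse-polynomial precision only changes $C_2$.

Put $\varrho=cm\sqrt d$, $\varrho_\ell=2^{-\ell/2}\varrho$ and $t_\ell=\varrho_\ell/\sqrt{p_\ell}$. Let $z_\ell$ be an integer vector nearest to $\mathcal A_\ell Z'/t_\ell$, so that
$$\|t_\ell z_\ell-\mathcal A_\ell Z'\|_2\le\varrho_\ell/2.$$
The encoder applies Lemma S.1 to each $z_\ell$ with constant $5C_2+4$, and to $Z'$ with constant $(2C_2+2)c$. Since $\sum_\ell p_\ell\le4md$, the total length is $\mathcal O(md\log c)$.

Write $E=Z'-Z$. The decoder constructs matrices $E_\ell$ with
$$\|E_\ell\|_*\le\varrho,\qquad\|E_\ell-E\|_F\le(2C_2+2)\varrho_\ell,\tag{S.2}$$
starting from $E_0=0$. Given $E_{\ell-1}$, inequality (S.1) yields
$$\|t_\ell z_\ell-\mathcal A_\ell(Z+E_{\ell-1})\|_2\le\big(\tfrac12+\sqrt2(2C_2+2)+2C_2\big)\varrho_\ell\le(5C_2+4)\,t_\ell\sqrt{p_\ell}.$$
So the decoder recovers $z_\ell$. It then finds $E_\ell$ with $\|E_\ell\|_*\le\varrho$ and $\|\mathcal A_\ell(Z+E_\ell)-t_\ell z_\ell\|_2\le\varrho_\ell$. This is a convex least-squares problem in which $E$ has residual at most $\varrho_\ell/2$. Only inverse-polynomial relative accuracy is needed, so projected gradient descent solves it in polynomial time.

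Now $\|\mathcal A_\ell(E_\ell-E)\|_2\le\frac32\varrho_\ell$ and $\|E_\ell-E\|_*\le2\varrho$, so (S.1) gives (S.2). Finally, $\varrho_{\ell^*}\le c\sqrt{md}$, and Lemma S.1 recovers $Z'$ from $Z+E_{\ell^*}$. ∎

**Proof of Lemma 2.** A panel has at most $2md/P$ entries, and its longer side is at least $d/(2P)$. Lemma 1, applied after transposing if necessary, gives (2).

Fix a panel and count its rounds from $t=0$. Restricting to a panel increases neither norm. Let $u(t)=\lfloor t/\chi\rfloor$, and let $\Xi_{i,t}=Z_{i,t}-V_{i,t}/\delta_{u(t)}$ be the rounding error. Given the past, all entries of these errors are independent and centered, and each lies in an interval of length one. This holds whether or not earlier messages were decoded correctly.

With network matrices acting on the client index, define $\Psi_0=0$, $\Sigma_0=0$ and
$$\Psi_{t+1}=A^t\Psi_t+\delta_{u(t)}(A^t-I)\Xi_t,$$
$$\Sigma_{t+1}=A^t\Sigma_t(A^t)^\top+\delta_{u(t)}^2(I-A^t)(I-A^t)^\top.$$
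Then $\Psi_{i,t}$ is a linear combination of rounding errors with deterministic coefficients. The squares of these coefficients sum to $(\Sigma_t)_{ii}$.

*Step 1: the noise does not accumulate.* Let $\Pi=I-J_n$. We claim that
$$\Sigma_t\preceq5\delta_{u(t)}^2\Pi\qquad(0\le t\le w\chi).\tag{S.3}$$
For $A=(I+W)/2$ with $W$ doubly stochastic,
$$AA^\top+(I-A)(I-A)^\top=\tfrac12(I+WW^\top)\preceq I.$$
Suppose (S.3) holds at time $u\chi$. For $0\le j\le\chi$, let $\Phi$ be the product of the first $j$ matrices of window $u$. By the last display and induction on $j$,
$$\Sigma_{u\chi+j}\preceq\Phi\Sigma_{u\chi}\Phi^\top+\delta_u^2(I-\Phi\Phi^\top)\preceq\delta_u^2\big(\Pi+4\Phi\Pi\Phi^\top\big).$$
The second inequality uses $I-\Phi\Phi^\top=\Pi-\Phi\Pi\Phi^\top$. We always have $\Phi\Pi\Phi^\top\preceq\Pi$, which gives (S.3) inside the window. At $j=\chi$, Assumption 3 gives $\Phi\Pi\Phi^\top\preceq\Pi/16$. The bound is then $\frac54\delta_u^2\Pi=5\delta_{u+1}^2\Pi$, proving the claim.

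*Step 2: concentration.* Applying Hoeffding's lemma conditionally, round by round, gives
$$\mathbb E\exp\langle\Theta,\Psi_{i,t}\rangle\le\exp\big(\tfrac58\delta_{u(t)}^2\|\Theta\|_F^2\big)\quad\text{for every fixed }\Theta.$$
Thus $\mathbb P(\langle\Theta,\Psi_{i,t}\rangle>x\delta_{u(t)})\le e^{-2x^2/5}$ when $\|\Theta\|_F=1$.

The operator norm is at most twice the maximum of the bilinear form over $1/4$-nets of the two unit spheres. These nets contain at most $9^{m'+d'}$ pairs. Take $x=4\sqrt{d'+\Lambda}$ and use $\|\cdot\|_*\le m'\|\cdot\|_{\rm op}$. For either norm,
$$\mathbb P(\|\Psi_{i,t}\|>a_{u(t)})\le e^{-\Lambda}.$$
The same argument gives $\mathbb P(\|\Xi_{i,t}\|>\gamma)\le e^{-\Lambda}$. Over all clients, rounds and panels, these events have total probability at most $2n\tau e^{-\Lambda}$. Assume that none occurs.

*Step 3: every message is decoded.* Suppose decoding was correct before round $t$. Each earlier round $t'$ then has the form
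$$V_{t'+1}=A^{t'}V_{t'}+\delta_{u(t')}(A^{t'}-I)\Xi_{t'}+E_{t'},\qquad\|E_{i,t'}\|\le h.$$
Every row of $A^{t-1}\cdots A^0-J_n$ has $\ell_1$ norm at most $\sqrt n\,4^{-u(t)}$. Unrolling the recursion gives
$$\|V_{i,t}-\bar V_t\|\le\sqrt n\,4^{-u(t)}R+\|\Psi_{i,t}\|+2th\le3a_{u(t)},$$
because $2w\chi h\le\alpha/(6P)\le a_w$. Therefore $\|Z_{j,t}-Z_{i,t}\|\le6\gamma+2\gamma=8\gamma$.

For either norm, this difference has nuclear norm at most $64m'\sqrt{d'+\Lambda}=cm'\sqrt{d'}$, and its entries are at most $8\gamma$. So it is decoded correctly and is not discarded. This completes the induction.

At the end, the deviation on the panel is at most $3a_w\le\alpha/P$. Only write errors move the mean, by at most $h$ per round. Summing over panels proves (3). ∎

**Proof of Lemma 3.** One NS step sends a singular value $x\in(0,1]$ to $\phi(x)=xp_\kappa(x^2)$. With $v=1-x^2$, the factor $p_\kappa(x^2)$ is a truncation of the series of $(1-v)^{-1/2}$, whose coefficients are positive. Hence $1\le p_\kappa(x^2)\le1/x$ and $p_\kappa(x^2)^2\ge\sum_{a\le\kappa}v^a$. It follows that $x\le\phi(x)\le1$ and $1-\phi(x)^2\le v^{\kappa+1}$.

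Let $\psi$ be the $J$-fold iterate of $\phi$ and put $\nu=(\kappa+1)^J$. Then
$$\psi(x)^2\ge1-(1-x^2)^\nu\ge\frac{\nu x^2}{1+\nu x^2},\qquad\text{so}\qquad\frac x{\psi(x)}\le x+\nu^{-1/2}.$$
Let $x_j$ be the nonzero singular values of $U/\|U\|_F$, so that $1\le\sum x_j\le\sqrt r$. By Cauchy–Schwarz,
$$\Big(\sum x_j\Big)^2\le\Big(\sum x_j\psi(x_j)\Big)\Big(\sum x_j+r\nu^{-1/2}\Big).$$
Thus $\sum x_j\le(1+r\nu^{-1/2})\sum x_j\psi(x_j)$. Also $\sum x_j\psi(x_j)\ge\sum x_j^2=1\ge r^{-1/2}\sum x_j$. The two upper bounds follow from $\psi\le1$. ∎

From now on, use the parameters of Theorem 1 and write
$$\omega=\omega_J,\qquad R=36n\varepsilon,\qquad\Omega=ndKTG/\varepsilon\ge2,\qquad\theta=1/(12\Omega).$$
The value of $T$ does not depend on $\Lambda$. Note that $S\le T$, $rB\le\Omega$ and $T\theta\le1/(12d)$.

A call to Mix *succeeds* if (3) holds with $h=\theta\alpha$. Let $\mathcal E_s$ be the event that all calls before epoch $s$ succeed, and put $\mathcal E=\mathcal E_{S+1}$.

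**Lemma S.2 (Storage errors and failure probability).** *If $C_0$ is large enough, then:*

1. *Every write to $H_i$ or $Y_i$ has nuclear-norm error at most $\theta\varepsilon$, and every write to $X_i$ has error at most $\theta\eta$. Also $q(b^M_{i,t})\le1/(50\Omega^3)$.*
2. *$\mathbb P(\mathcal E^c)\le1/(20\Omega^2)$.*
3. *The nuclear norm of $\nabla f$ at $X_i^s$ and at $\bar X^s$ is always at most $20\Omega^2\varepsilon$.*
4. *On $\mathcal E_{s+1}$, $\|X_i^{s+1}-X_i^s\|_{\rm op}\le4\eta$.*

*Proof.* Each of $H_i,Y_i,X_i$ is written at most $T$ times. Lemma 3 gives $\|U_i\|_*\le\omega R_s$. Because large decoded differences are discarded, a round of Mix changes an entry by at most $4a_0$ before storage. Storage does not increase the largest entry.

Hence the entries of $H_i$ and $Y_i$ are always at most $12T\sqrt n\,\omega R_1\le456\Omega^2\varepsilon$. The entries of $X_i$ are at most $G/L+16T\sqrt n\,\eta\le17\Omega\eta$. A write has nuclear-norm error at most $d^22^{2-\Lambda}$ times the largest entry, and $q(b^M_{i,t})\le d^24^{1-\Lambda}$. This proves part 1 for large $C_0$. Smoothness bounds the gradients in part 3 by $2G+17d\Omega\varepsilon\le20\Omega^2\varepsilon$.

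On $\mathcal E_s$, the inputs to Step 3 deviate from their mean by at most $\varepsilon+2\omega R_s+2\theta\varepsilon\le3\omega R_s$. The inputs to Step 5 deviate by at most $3\eta+2\theta\eta\le4\eta$. So Lemma 2 applies conditionally to each call, and $\mathbb P(\mathcal E^c)\le2nTe^{-\Lambda}$. This gives part 2.

On $\mathcal E_{s+1}$, the mean parameter moves by at most $\eta+T\theta\eta$ in epoch $s$. Each client is within $\eta$ of the mean before and after the epoch. This gives part 4. ∎

Number the local steps of all epochs consecutively by $k=0,1,\dots$. Let $s(k)$ be the epoch of step $k$, and put $\nabla_{i,k}=\nabla f_i(X_i^{s(k)})$. By unbiasedness,
$$M_{i,k+1}=\beta M_{i,k}+(1-\beta)\nabla_{i,k}+\zeta_{i,k},$$
where the $\zeta_{i,k}$ are centered and independent across clients given the past. Starting from zero, define
$$\Gamma_{i,k+1}=\beta\Gamma_{i,k}+(1-\beta)\nabla_{i,k},\qquad N_{i,k+1}=\beta N_{i,k}+\mathbf 1_{\mathcal E_{s(k)}}\zeta_{i,k}.$$
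The indicator is determined before step $k$. On $\mathcal E_{s(k)}$ we have $M=\Gamma+N$ up to index $k+1$. A superscript $s$ on $M,\Gamma,N,H$ denotes the value just after Step 1 of epoch $s$.

**Lemma S.3 (Momentum error).** *On $\mathcal E$,*
$$\|\Gamma_i^s-\nabla f_i(X_i^s)\|_*\le8\varepsilon,\qquad\|\Gamma_i^{s+1}-\Gamma_i^s\|_*\le8\varepsilon.$$
*Moreover, $\mathbb E\|N_i^s\|_*^2\le409n\varepsilon^2$ and $\mathbb E\|\bar N^s\|_*\le21\varepsilon$.*

*Proof.* Drop the index $i$. Each step multiplies $\Gamma_k-\nabla_k$ by $\beta$. By Lemma S.2, the gradient jumps by at most $4\varepsilon$ between successful epochs. These jumps are at least $B$ steps apart, and $\beta^B\le1/e$. Thus, on $\mathcal E_{s(k)}$,
$$\|\Gamma_k-\nabla_k\|_*\le\beta^kG+7\varepsilon,\qquad\|\Gamma_{k+1}\|_F\le G+4S\varepsilon\le5\Omega\varepsilon.\tag{S.4}$$
For $k\ge B_1$ we have $\beta^kG^2\le\varepsilon^2$, and hence $\beta^kG\le\varepsilon$. This proves the first bound. The second follows from (S.4) and $\Gamma^{s+1}-\Gamma^s=(1-\beta^B)(\nabla f_i(X_i^{s+1})-\Gamma^s)$.

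By (1), the conditional variance of $g_i$ is at most
$$\nu_k=(1+q)\sigma^2+q\|\nabla_k-M_k\|_F^2.$$
On $\mathcal E_{s(k)}$, (S.4) gives
$$\nu_k\le(1+q)\sigma^2+2q\|N_k\|_F^2+4q\beta^{2k}G^2+196q\varepsilon^2.$$
Before storage, the new momentum has conditional mean $\Gamma_{k+1}+\beta N_k$ and conditional variance at most $\nu_k/B^2$. Apply (1) again, with Lemma S.2. On the same event,
$$\mathbb E[\|\zeta_k\|_F^2\mid\text{past}]\le\frac{2\nu_k}{B^2}+\frac{50\Omega^2\varepsilon^2+2\|N_k\|_F^2}{50\Omega^3}\le\frac{2\nu_k}{B^2}+\frac{\varepsilon^2}{rB}+\frac{\|N_k\|_F^2}{4B}.$$

Let $v_k=\mathbb E\|N_k\|_F^2$. The choice of $B$ ensures
$$\beta^2+\frac{4q}{B^2}+\frac1{4B}\le\beta,\qquad\frac{(1+q)\sigma^2+q\varepsilon^2}B\le\frac{n\varepsilon^2}r.$$
Therefore $v_{k+1}\le\beta v_k+\frac n{rB}(393\varepsilon^2+8\beta^{2k}G^2)$. Summing the geometric series gives
$$v_k\le\frac nr\big(393\varepsilon^2+16\beta^kG^2\big)\le\frac{409n\varepsilon^2}r\qquad(k\ge B_1).$$
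The sums $N_i^s$ of different clients are orthogonal in $L^2$, so $\mathbb E\|\bar N^s\|_F^2\le409\varepsilon^2/r$. The claims follow from $\|\cdot\|_*\le\sqrt r\|\cdot\|_F$. ∎

**Lemma S.4 (Clipping error).** *For every client $i$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac1S\sum_{s=1}^S\|D_i^s-U_i^s\|_*\Big]\le216\varepsilon.$$

*Proof.* Work on $\mathcal E$ and drop $i$. Put $y_s=\|H^s-\Gamma^s\|_*$ and $z_s=\|N^s\|_*$, so that $\|D^s\|_*\le y_s+z_s$. Lemma 3 gives $\min\{1,R_s/\|D^s\|_*\}\le\lambda\le1$. The matrix
$$H^s+U^s-\Gamma^s=(1-\lambda)(H^s-\Gamma^s)+\lambda N^s$$
has nuclear norm at most $y_s-\lambda(y_s-z_s)$.

If $y_s\le3z_s$, this is at most $3z_s$. Otherwise $(y_s-z_s)/(y_s+z_s)\ge1/2$, so $\lambda(y_s-z_s)\ge\min\{y_s-z_s,R_s/2\}$. The write error and the change in $\Gamma$ add at most $9\varepsilon\le R/4$. In both cases,
$$y_{s+1}\le\max\{3z_s,\ y_s-R_s/2\}+R/4.$$
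Since $y_1\le G\le R_1/2$, induction gives
$$y_s-R/2\le\max_{u<s}\{3z_u-(s-u)R/4\}\qquad(s\ge2).$$

The unreleased part satisfies
$$\|D^s-U^s\|_*\le(\|D^s\|_*-R_s)_+\le(y_s-R_s/2)_++(z_s-R/2)_+,$$
and the first term on the right vanishes at $s=1$. For $z\ge0$,
$$\sum_{j\ge1}(3z-jR/4)_+\le\frac{18z^2}R,\qquad(z-R/2)_+\le\frac{z^2}{2R}.$$
Hence $\sum_s\|D^s-U^s\|_*\le19\sum_sz_s^2/R$. Take expectations, and use Lemma S.3 together with $19\cdot409/36<216$. ∎

### A.2 Proof of Theorem 1

*Rounds and messages.* Epoch $s$ takes
$$\lceil B_s/K\rceil+P\chi\big\lceil\log_2(9P\sqrt n\,\omega R_s/\varepsilon)\big\rceil+P\chi\big\lceil\log_2(12P\sqrt n)\big\rceil$$
rounds. Summing over $s$ gives (4). Lemma 2 bounds the message length.

*Tracking.* Work on $\mathcal E$. Let $Y_i^s$ be the tracker after Step 3, and put
$$e_s=\max_i\|Y_i^s-\nabla f(\bar X^s)\|_*.$$
Both $\bar Y^s$ and $\bar H^s+\bar U^s$ are within $T\theta\varepsilon$ of $\sum_{u\le s}\bar U^u$ in nuclear norm. So they are within $\varepsilon$ of each other. Furthermore,
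$$\bar H^s+\bar U^s=\bar\Gamma^s+\bar N^s-(\bar D^s-\bar U^s).$$
We have $\|Y_i^s-\bar Y^s\|_*\le\varepsilon$. Lemma S.3 and $\|X_i^s-\bar X^s\|_{\rm op}\le\eta$ give $\|\bar\Gamma^s-\nabla f(\bar X^s)\|_*\le9\varepsilon$. Consequently,
$$e_s\le11\varepsilon+\|\bar N^s\|_*+\frac1n\sum_i\|D_i^s-U_i^s\|_*.$$
Lemmas S.3 and S.4 now yield
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac1S\sum_se_s\Big]\le248\varepsilon.\tag{S.5}$$

*Descent.* Put $O_i^s=\mathrm{NS}(Y_i^s)$. By Lemma 3 and norm duality,
$$\langle\nabla f(\bar X^s),O_i^s\rangle\ge\|Y_i^s\|_*/\omega-e_s\ge\|\nabla f(\bar X^s)\|_*/\omega-2e_s.$$
On $\mathcal E$, we have $\bar X^{s+1}=\bar X^s-\eta\bar O^s+E^s$ with $\|E^s\|_{\rm op}\le T\theta\eta\le\eta/(2\omega)$. This step has operator norm at most $2\eta$. Integrating the smoothness inequality along it gives
$$f(\bar X^{s+1})\le f(\bar X^s)-\frac\eta{2\omega}\|\nabla f(\bar X^s)\|_*+2\eta e_s+2L\eta^2.$$
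Sum over $s$, and use $\Delta_0/(\eta S)\le\varepsilon$, $L\eta=\varepsilon$ and (S.5). This gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac1S\sum_s\|\nabla f(\bar X^s)\|_*\Big]\le2\omega(\varepsilon+496\varepsilon+2\varepsilon)=998\,\omega\varepsilon.$$
On $\mathcal E$, replacing $\bar X^s$ by the worst client's parameter adds at most $L\eta=\varepsilon$. By Lemma S.2, the event $\mathcal E^c$ contributes at most $\varepsilon$. Since $\omega\ge1$, this proves (5) and its version for $\bar X^s$. ∎
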